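# CONTROLLABILITY THRESHOLDS FOR RANDOM CONVEX PROCESSES

Claude

*Autonomous unpublished manuscript*

□ *A generic linear system with $n$ states and $m$ inputs reaches a subspace of dimension $\min\{n,km\}$ in $k$ steps. We extend this count to the convex process $F(x)=\{y \mid Ax+By\in K\}$, where $K$ is an arbitrary closed convex cone, $A,B$ are independent standard Gaussian matrices, and dimensions are read as statistical dimensions. For fixed $k,\varepsilon$ and large $n$, the count holds up to $\varepsilon n$ with probability exponentially close to one. With such probability, exact controllability in $k$ steps holds at a dimension-free cost if $km\ge(1+\varepsilon)n$, and fails if $km\le(1-\varepsilon)n$. In continuous time, we determine the distance from any closed convex process on $\mathbb R^n$ to the uncontrollable ones and construct a nearest one, answering a question of Henrion and Seeger. In the Gaussian model with $m\ge\varepsilon n$, this distance is of order $m/n$ with probability tending to one.*

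**Keywords** Controllability; Convex processes; Distance to uncontrollability; Phase transitions; Statistical dimension.

**AMS Subject Classification** 34A60; 52A22; 60D05; 93B05.

## 1. INTRODUCTION

A closed convex process is a multivalued map $F:\mathbb R^n\rightrightarrows\mathbb R^n$ whose graph is a closed convex cone. Every such map can be written as
$$F(x)=\{y\in\mathbb R^n\mid Ax+By\in K\},\tag{1.1}$$
with $N\times n$ matrices $A,B$ and a closed convex cone $K\subseteq\mathbb R^N$. It is strict if all its values are nonempty, and its norm is $\|F\|=\sup_{|x|\le1}\operatorname{dist}[0,F(x)]$. It generates two dynamical systems,
$$x_t\in F(x_{t-1}),\qquad t=1,2,\dots,\tag{1.2}$$
$$\dot x(t)\in F(x(t))\quad\text{a.e.}\tag{1.3}$$
The states that (1.2) reaches from the origin in $k$ steps form a convex cone $F^k(0)$. As in [4], we call (1.3) controllable if it reaches every state from the origin in some finite time.

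Henrion and Seeger [13] proved a uniform boundedness principle for norms of convex processes in a fixed dimension, and showed that it fails in infinite dimension. They applied it to the robustness of controllability. They left open the problem of estimating the distance $\rho(F)$ to uncontrollability and of finding a nearest uncontrollable process.

Robustness does not tell us which processes can be expected to be controllable, how many steps they need, or whether the bounds survive as $n$ grows. For linear systems, the first two points are settled by counting states and inputs. This suggests the following question:
$$\begin{cases}\text{does a convex process have a "number of inputs"}\\ \text{that typically decides how fast and how robustly it can be controlled?}\end{cases}$$

We give a positive answer when $A,B$ in (1.1) are independent Gaussian matrices and $K$ is any deterministic closed convex cone. Throughout, "Gaussian" means with independent standard normal entries. The statistical dimension [3] of $K$ is
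$$\operatorname{sd}(K)=\mathbb E|\Pi_Kg|^2,$$
where $\Pi_K$ is the projection onto $K$ and $g$ is a Gaussian vector. With $K^\circ$ denoting the polar cone, put
$$c=\operatorname{sd}(K^\circ)=N-\operatorname{sd}(K),\qquad m=n-c.\tag{1.4}$$
The number $m$ plays the role of the number of inputs.

An event holds *with high probability* (w.h.p.) if its probability is at least $1-e^{-an}$ for all $n\ge n_0$. Here $a>0$ and $n_0$ may depend on the parameters declared fixed, but never on $N$ or on the cones. For fixed $k$ and $\varepsilon$, Theorem 5.1 asserts that w.h.p.:

- the closure of $F^k(0)$ has statistical dimension $\min\{n,km_+\}$ up to $\varepsilon n$, where $m_+=\max\{m,0\}$;
- if $km\ge(1+\varepsilon)n$, every state can be steered exactly to every other in $k$ steps, at a cost bounded independently of $n$, $N$ and $K$;
- if $km\le(1-\varepsilon)n$, then $F^k(0)$ lies in a half-space.

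There is thus a sequence of sharp transitions, at $m/n=1/2,1/3,\dots$, whose locations do not depend on the shape of $K$.

The difficulty is that the same $A$ and $B$ act at every step. The cone $F^{k-1}(0)$ depends on them, so the kinematic formula for independently rotated cones cannot be iterated. Sections 3 and 4 overcome this for a general class of conic systems with repeated Gaussian blocks.

Section 6 treats (1.3). It solves the problem of [13] for every closed convex process on $\mathbb R^n$, and estimates $\rho(F)$ in the Gaussian model. Earlier work and the origin of the methods are discussed in the Appendix.

## 2. WHY COUNT STATISTICAL DIMENSIONS?

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for operator norms.

### 2.1. Equations, Inequalities, and Positive Inputs

If $K$ is a subspace of codimension less than $n$, then (1.2) is almost surely a linear system with exactly $m$ inputs. The equality $\dim F^k(0)=\min\{n,km\}$ is then the classical generic rank of the Kalman matrix [18].

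If $K=\mathbb R^N_+$, each step has to satisfy the same $N$ random inequalities, and $c=N/2$. Wendel's theorem [17] places the transition for the feasibility of one step at $N=2n$. Theorem 5.1 places the transition for controllability in $k$ steps at
$$N=2n(1-1/k).$$
The same value applies to every self-dual cone, including the Lorentz and semidefinite cones.

If $N=n$ and $K=\mathbb R^l_+\times\{0\}$, then (1.2) is a linear system with $l$ nonnegative inputs, and $m=l/2$. In this model a nonnegative input is worth half of a free one.

### 2.2. Two Facts on Random Subspaces

For a bounded set $\mathcal T$, let $\operatorname{wid}(\mathcal T)=\mathbb E\sup_{t\in\mathcal T\cup\{0\}}\langle g,t\rangle$. The Sudakov–Fernique inequality gives $\operatorname{wid}(L\mathcal T)\le\|L\|\operatorname{wid}(\mathcal T)$ for linear $L$.

**Lemma 2.1** (cf. [11]). *Let $\mathcal T$ be a set of unit vectors and $\Gamma$ a Gaussian matrix with $\ell$ rows. For $s>0$, each of the inequalities*
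$$\inf_{t\in\mathcal T}|\Gamma t|\ge\sqrt{\ell-1}-\operatorname{wid}(\mathcal T)-s,\qquad \sup_{t\in\mathcal T}|\Gamma t|\le\sqrt\ell+\operatorname{wid}(\mathcal T)+s$$
*holds with probability at least $1-e^{-s^2/2}$.*

The unit vectors of $K^\circ$ form a set of width at most $\sqrt c$. Hence, if $c\le n$, then w.h.p.
$$|A^Tz|\le3\sqrt n\,|z|,\qquad |B^Tz|\le3\sqrt n\,|z|\qquad\forall z\in K^\circ.\tag{2.1}$$

**Lemma 2.2** (cf. [3, Theorem I]). *Let $R\subseteq\mathbb R^n$ be a closed convex cone with $\operatorname{sd}(R)+l\ge n+6\sqrt n$. A uniformly random $l$-dimensional subspace contains a nonzero point of $R$ with probability at least $1/2$.*

## 3. SYSTEMS WITH REPEATED GAUSSIAN BLOCKS

**Definition 3.1.** A *pattern* is a family of $p\times q$ matrices $E_1,\dots,E_r$, with entries in $[-1,1]$, such that

(i) each $E_s$ has at most one nonzero entry in each row and in each column;

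(ii) the weights $w_{ji}=\sum_s(E_s)_{ji}^2$ satisfy $\sum_iw_{ji}\ge1$ for all $j$.

Given a pattern and independent Gaussian $N\times n$ matrices $A_1,\dots,A_r$, define $M:\mathbb R^{n\times q}\to\mathbb R^{N\times p}$ and its adjoint by
$$MX=n^{-1/2}\sum_sA_sXE_s^T,\qquad M^*Z=n^{-1/2}\sum_sA_s^TZE_s.\tag{3.1}$$
The columns of $X$ and $Z$ are denoted by $x_i$ and $z_j$. Condition (i) allows $A_s$ to occur many times in $M$, but not twice in one block row or block column.

Let $K_1,\dots,K_p\subseteq\mathbb R^N$ be closed convex cones. Put $\mathbf K=K_1\times\dots\times K_p$, $c_j=\operatorname{sd}(K_j^\circ)$ and $\gamma_j=c_j/n$.

**Example 3.2.** The pattern relevant to (1.2) has $p=k\ge2$ and $q=k-1$. The $j$th column of $MX$ is $n^{-1/2}(Ax_{j-1}+Bx_j)$, with the convention $x_0=x_k=0$.

We first solve a regularized problem with random right-hand sides. For a linear map $T$, matrices $g,h$, and positive diagonal matrices $\Lambda,\Omega$, let
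$$\Psi(T,g,h,\Lambda,\Omega)=\min_X\max_{Z\in\mathbf K^\circ}\Big\{\langle Z,TX+h\rangle-\langle X,g\rangle+\tfrac12\langle X,X\Lambda\rangle-\tfrac12\langle Z,Z\Omega\rangle\Big\}.$$
For $\lambda,\omega>0$, consider also the scalar equations
$$u_j\Big(\omega+\sum_iw_{ji}v_i\Big)=\gamma_j,\qquad v_i\Big(\lambda+\sum_jw_{ji}u_j\Big)=1.\tag{3.2}$$
Brouwer's theorem provides a solution with $0\le u_j\le\gamma_j/\omega$ and $0\le v_i\le1/\lambda$. By a solution we always mean a nonnegative one.

**Proposition 3.3.** *Fix $p,q,r$, $\kappa\ge1$ and $\varepsilon>0$. Let $\gamma_j\le\kappa$, $\lambda,\omega\in[1/\kappa,1]$ and $\sigma,\theta\in[0,1]$, and let $(u,v)$ solve (3.2). Let $G,H$ be further independent Gaussian matrices. Then, w.h.p. with respect to $A_1,\dots,A_r$,*
$$\Big|\mathbb E_{G,H}\Psi(M,\sqrt\theta\,G,\sqrt\sigma\,H,\lambda I,\omega I)-\frac n2\Big(\sigma\sum_ju_j-\theta\sum_iv_i\Big)\Big|\le\varepsilon n.$$

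The formula involves the pattern only through its weights. It is therefore the same as if all the blocks were independent.

**Proof.** Suppose first that $\sigma,\theta>0$. In Steps 1–4, $C$ and the $O$-terms depend only on $p,q,r,\kappa$ and a positive lower bound for $\sigma,\theta$.

*Step 1: the saddle point.* Let the diagonal entries of $\Lambda,\Omega$ lie in $[1/\kappa,C]$. The unique saddle point $W=(X,Z)$ is characterized by
$$X\Lambda+T^*Z=g,\qquad h+TX-Z\Omega\ \text{ is normal to }\mathbf K^\circ\text{ at }Z.\tag{3.3}$$
Pairing these relations with $X$ and $Z$ eliminates $T$:
$$\langle X,X\Lambda\rangle+\langle Z,Z\Omega\rangle=\langle X,g\rangle+\langle Z,h\rangle.$$
Write $\Pi=\Pi_{\mathbf K^\circ}$. Since $\langle Z,h\rangle\le|Z||\Pi h|$, we obtain
$$|W|^2\le\kappa^2(|g|^2+|\Pi h|^2),\qquad|\langle Z,h\rangle|\le C(|g|^2+|\Pi h|^2).\tag{3.4}$$

The same pairing, applied to the difference of two solutions, shows that $(g,h)\mapsto W$ is $\kappa$-Lipschitz. Moreover, by (3.3), the saddle point $(X,Z)$ for the data $(T+T_0,g,h)$ is also the saddle point for
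$$(T,\ g-T_0^*Z,\ h+T_0X).\tag{3.5}$$
Changes of $\Lambda,\Omega$ can be absorbed in $g,h$ in the same way. Thus $W$ is locally Lipschitz in all the data. The function $\Psi$ is continuously differentiable, and its derivatives are computed with $W$ held fixed. Note also that $\Psi$ is convex in $h$ and concave in $g$.

*Step 2: an interpolation.* Put
$$\mathcal E(Q)=\sum_sE_sQE_s^T,\qquad\mathcal E^*(Q)=\sum_sE_s^TQE_s,\qquad Q_X=\frac{X^TX}n,\qquad Q_Z=\frac{Z^TZ}n.$$
Regard $u,v$ as diagonal matrices. By condition (i) of Definition 3.1, $\mathcal E^*(u)$ and $\mathcal E(v)$ are diagonal, with entries $\sum_jw_{ji}u_j$ and $\sum_iw_{ji}v_i$. For $t\in[0,1]$ take the data
$$T=\sqrt t\,M,\qquad g=G\,\Theta(t)^{1/2},\qquad h=H\,\Sigma(t)^{1/2},$$
$$\Lambda=\lambda I+(1-t)\mathcal E^*(u),\qquad\Omega=\omega I+(1-t)\mathcal E(v),$$
where the deterministic matrices $\Sigma,\Theta$ solve
$$\dot\Sigma=-\mathcal E(\mathbb EQ_X),\quad\dot\Theta=-\mathcal E^*(\mathbb EQ_Z),\qquad\Sigma(1)=\sigma I,\quad\Theta(1)=\theta I.\tag{3.6}$$
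Here $\mathbb E$ averages over all the Gaussian matrices.

The right-hand sides in (3.6) are continuous in $(t,\Sigma,\Theta)$ and negative semidefinite. They have linear growth, by (3.4) and the identities
$$\mathbb E|g|^2=n\operatorname{tr}\Theta,\qquad \mathbb E|\Pi h|^2=n\sum_j\gamma_j\Sigma_{jj}.$$
Peano's theorem and Gronwall's lemma, used backward from $t=1$, give a solution on $[0,1]$ with $\sigma I\preceq\Sigma\preceq CI$ and $\theta I\preceq\Theta\preceq CI$. Along it, Gaussian concentration yields
$$\mathbb E(|g|^2+|\Pi h|^2)^2\le Cn^2.\tag{3.7}$$

Let $\varphi(t)=\mathbb E\Psi$ and $\psi(t)=\frac n2(\langle\Sigma,u\rangle-\langle\Theta,v\rangle)$. At $t=0$ the problem splits into columns. By (3.2),
$$\varphi(0)=\sum_j\frac{c_j\Sigma_{jj}(0)}{2\Omega_{jj}(0)}-\sum_i\frac{n\Theta_{ii}(0)}{2\Lambda_{ii}(0)}=\psi(0).$$
The off-diagonal entries of $\Sigma(0)$ and $\Theta(0)$ do not appear, so we never need to compute them.

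*Step 3: the derivative.* The pair $(g,h)$ has a density and is independent of $T$. Hence the Jacobian $J$ of $(g,h)\mapsto W$ exists almost surely, and $\|J\|\le\kappa$. The matrices
$$U_{jj'}=\operatorname{tr}(\partial z_j/\partial h_{j'}),\qquad V_{ii'}=\operatorname{tr}(\partial x_i/\partial g_{i'})$$
are partial traces of $\nabla_h^2\Psi$ and $-\nabla_g^2\Psi$. They are therefore positive semidefinite.

By (3.5), the second derivative of $\Psi$ in a direction $T_0$ is $\langle(\alpha,\beta),J(-\alpha,\beta)\rangle$, where $\alpha=T_0^*Z$ and $\beta=T_0X$. For $T_0=\partial M/\partial(A_s)_{ab}$ one has, in terms of canonical vectors,
$$\alpha=n^{-1/2}e_be_a^TZE_s,\qquad\beta=n^{-1/2}e_ae_b^TXE_s^T.$$
Sum over $s,a,b$. The two diagonal blocks of $J$ contribute $\langle\mathcal E(Q_X),U\rangle-\langle\mathcal E^*(Q_Z),V\rangle$. The block $\partial X/\partial h$ contributes
$$\frac1n\sum_{s,i,j}\big\langle XE_s^Te_j,\ (\partial x_i/\partial h_j)\,ZE_se_i\big\rangle,$$
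which is at most $C|W|^2/n$ in absolute value. The same bound holds for $\partial Z/\partial g$.

The first and second derivatives of $\Psi$ grow at most polynomially, so Gaussian integration by parts is legitimate. For $0<t<1$ it gives
$$\begin{aligned}\varphi'(t)={}&\tfrac12\mathbb E\langle\mathcal E(Q_X)+\dot\Sigma,U\rangle-\tfrac12\mathbb E\langle\mathcal E^*(Q_Z)+\dot\Theta,V\rangle\\&+\tfrac n2\big(\langle\mathbb EQ_X,\dot\Lambda\rangle-\langle\mathbb EQ_Z,\dot\Omega\rangle\big)+O(1).\end{aligned}$$
In view of (3.6), this reads
$$\varphi'-\psi'=\tfrac12\mathbb E\langle\mathcal E(Q_X-\mathbb EQ_X),U\rangle-\tfrac12\mathbb E\langle\mathcal E^*(Q_Z-\mathbb EQ_Z),V\rangle+O(1).\tag{3.8}$$

*Step 4: the error terms.* By Step 1, the derivative of $W$ with respect to all the Gaussian entries has operator norm at most $C(1+|W|/\sqrt n)$. The Gaussian Poincaré inequality, with (3.4) and (3.7), gives
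$$\mathbb E|Q_X-\mathbb EQ_X|^2+\mathbb E|Q_Z-\mathbb EQ_Z|^2\le C/n.$$

Clearly $|V|\le Cn$. For $U$ we need a bound that does not involve $N$. The matrix $D=\nabla_H^2\Psi$ satisfies $0\preceq D\preceq CI$ and $\operatorname{tr}D=\langle\Sigma,U\rangle\ge\sigma|U|$. Also $\langle H,\nabla_H\Psi\rangle=\langle Z,h\rangle$. Stein's identities of first and second order [6] give
$$\mathbb E\operatorname{tr}D=\mathbb E\langle Z,h\rangle\le Cn,$$
$$\mathbb E(\langle Z,h\rangle-\operatorname{tr}D)^2=\mathbb E|\nabla_H\Psi|^2+\mathbb E\operatorname{tr}(D^2)\le Cn.$$
With (3.4) and (3.7), we get $\mathbb E|U|^2\le Cn^2$. By the Cauchy–Schwarz inequality, (3.8) is $O(\sqrt n)$. Hence $|\varphi(1)-\psi(1)|\le C\sqrt n$.

*Step 5: conclusion.* At $t=1$, the derivatives of $\Psi$ with respect to $\sqrt\sigma$ and $\sqrt\theta$ are bounded in absolute value by $|Z|(|\Pi H|+|\Pi(-H)|)$ and $|X||G|$. By (3.4), their means are at most $C'n$, with $C'$ independent of $\sigma,\theta\in[0,1]$. We may thus raise $\sigma,\theta$ to a small fixed positive level, changing both terms of the statement by at most $\varepsilon n/8$ on average. This proves the estimate for the full expectation, with $\varepsilon/2$ in place of $\varepsilon$, when $n$ is large.

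Finally, (3.4) does not involve $T$. The gradient of $\mathbb E_{G,H}\Psi$ with respect to $(A_1,\dots,A_r)$ is therefore bounded by a constant times $n^{-1/2}\mathbb E_{G,H}|W|^2=O(\sqrt n)$, uniformly in $\sigma,\theta$. Gaussian concentration completes the proof. □

## 4. UNIFORM BOUNDEDNESS UNDER A HALL CONDITION

Call a row $j$ and a column $i$ adjacent if $w_{ji}>0$. For a set $S$ of rows, or of columns, let $\mathcal N(S)$ be its set of neighbors and $\#S$ its cardinality.

**Lemma 4.1.** *Fix a pattern and let $(u,v)$ solve (3.2). As $\lambda\omega\to0$, the following hold uniformly in $\gamma$.*

(a) *If $\sum_{j\in S}\gamma_j\le\#\mathcal N(S)$ for all sets $S$ of rows, then $\omega\sum_ju_j\to0$.*

(b) *If $\sum_{j\in\mathcal N(S)}\gamma_j\ge\#S$ for all sets $S$ of columns, then $\lambda\sum_iv_i\to0$.*

**Proof.** Put $a_j=\omega u_j$, $b_i=\lambda v_i$ and $f_{ji}=w_{ji}a_jb_i/(\lambda\omega)$. Then (3.2) becomes
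$$a_j+\sum_if_{ji}=\gamma_j,\qquad b_i+\sum_jf_{ji}=1.$$
In particular $f_{ji}\le1$. Let $0<\tau<1$ and $\lambda\omega\le\tau^{p+q+2}$. For some $l\in\{1,\dots,p+1\}$, no $a_j$ lies in $[\tau^{l+1},\tau^l)$. Let $S=\{j\mid a_j\ge\tau^l\}$.

If $i\in\mathcal N(S)$, then $b_i\le C\lambda\omega\tau^{-l}$, where $C$ depends only on the pattern. Consequently $b_i\le C\tau$, and $f_{ji}\le C\tau$ for $j\notin S$. It follows that $\sum_{j\in S}f_{ji}\ge1-C\tau$. Summing over $i\in\mathcal N(S)$,
$$\sum_{j\in S}a_j\le\sum_{j\in S}\gamma_j-\#\mathcal N(S)+C\tau\le C\tau.$$
The remaining $a_j$ are less than $\tau$. This proves (a).

For (b), choose $S$ in the same way from a gap among the $b_i$. Then $\sum_{i\in S}f_{ji}\ge\gamma_j-C\tau$ for $j\in\mathcal N(S)$, and summation gives $\sum_{i\in S}b_i\le C\tau$. □

Proposition 3.3 concerns typical right-hand sides, whereas controllability concerns all of them. To pass from one to the other, we keep a small part of the randomness in reserve and use it to eliminate the exceptional directions.

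**Lemma 4.2.** *Let $L_1,\dots,L_q$ be linear maps between two Euclidean spaces, with $\|L_i\|^2\le r$ and $\sum_i|L_it|^2\ge|t|^2$ for all $t$. Let $\Gamma$ be Gaussian with $\ell\ge11$ rows, and let $\mathcal T$ be a set of unit vectors with $\operatorname{wid}(\mathcal T)^2\le\ell/(25qr)$. With probability at least $1-qe^{-\ell/32}$,*
$$\sum_i|\Gamma L_it|^2\ge\ell/(4q)\qquad\forall t\in\mathcal T.$$

**Proof.** Every $t\in\mathcal T$ satisfies $|L_it|\ge q^{-1/2}$ for some $i$. For given $i$, the corresponding vectors $L_it/|L_it|$ form a set of width at most $\sqrt{qr}\operatorname{wid}(\mathcal T)\le\sqrt\ell/5$. By Lemma 2.1 with $s=\sqrt\ell/4$, their images under $\Gamma$ have norm at least $\sqrt\ell/2$, except with probability $e^{-\ell/32}$. □

**Lemma 4.3.** *Fix $p,q,r,\kappa$. Let $c_j\le\kappa n$, let $\lambda\in[1/\kappa,1]$, and let $\ell$ be an integer in $[n/\kappa,n/2]$. Let $(u,v)$ solve (3.2) with $\omega=1$ and with $c_j/(n-\ell)$ in place of $\gamma_j$. If $\sum_ju_j\le\ell/(100qrn)$, then w.h.p.*
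$$|M^*Z|^2\ge\min\Big\{\frac\lambda2,\frac\ell{4qn}\Big\}|Z|^2\qquad\forall Z\in\mathbf K^\circ.$$

**Proof.** Split $A_s=[A_s'\mid A_s'']$ into $n-\ell$ and $\ell$ columns. Let $M'$ be the map (3.1) built from the $A_s'$, with $n-\ell$ in place of $n$. Put $\Gamma=[A_1''^T\mid\dots\mid A_r''^T]$ and $L_iZ=(ZE_se_i)_{s\le r}$. Then
$$n|M^*Z|^2=(n-\ell)|M'^*Z|^2+\sum_i|\Gamma L_iZ|^2.\tag{4.1}$$
Since $|L_iZ|^2=\sum_jw_{ji}|z_j|^2$, the maps $L_i$ are as required in Lemma 4.2.

Let $\mathcal T$ be the set of unit vectors $Z\in\mathbf K^\circ$ with $|M'^*Z|^2\le\lambda$. Minimizing over $X$ first, we find
$$\Psi(M',0,H,\lambda I,I)=\max_{Z\in\mathbf K^\circ}\Big\{\langle Z,H\rangle-\tfrac12|Z|^2-\tfrac1{2\lambda}|M'^*Z|^2\Big\}.$$
Testing with the nonnegative multiples of $Z\in\mathcal T$ shows that this is at least $\langle Z,H\rangle_+^2/4$. By Proposition 3.3, w.h.p.
$$\operatorname{wid}(\mathcal T)^2\le4\,\mathbb E_H\Psi\le\ell/(25qr).$$
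The matrix $\Gamma$ is independent of $\mathcal T$. Lemma 4.2 therefore bounds the last sum in (4.1) from below on $\mathcal T$. For the other unit vectors of $\mathbf K^\circ$, the first term in (4.1) is at least $n\lambda/2$. □

**Theorem 4.4.** *Fix a pattern and $\varepsilon\in(0,1/2]$. There is $b>0$, depending only on these, with the following properties.*

(a) *Suppose that $\sum_{j\in S}c_j\le(1-\varepsilon)\,n\,\#\mathcal N(S)$ for all sets $S$ of rows. Then, w.h.p., for every $Y\in\mathbb R^{N\times p}$ there is $X$ such that*
$$MX+Y\in\mathbf K,\qquad b|X|\le\operatorname{dist}[Y,\mathbf K].$$

(b) *Suppose that $\sum_{j\in\mathcal N(S)}c_j\ge(1+\varepsilon)\,n\,\#S$ for all sets $S$ of columns. Then, w.h.p., $\operatorname{dist}[MX,\mathbf K]\ge b|X|$ for every $X$.*

**Proof.** Let $\ell=\lfloor\varepsilon n\rfloor$.

(a) The numbers $c_j/(n-\ell)$ satisfy the hypothesis of Lemma 4.1(a). Hence Lemma 4.3 applies with a small fixed $\lambda$, and w.h.p. $|M^*Z|\ge b|Z|$ on $\mathbf K^\circ$. For $s=\operatorname{dist}[Y,\mathbf K]/b$, the minimax theorem gives
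$$\min_{|X|\le s}\operatorname{dist}[MX+Y,\mathbf K]=\max_{Z\in\mathbf K^\circ,\,|Z|\le1}\{\langle Z,Y\rangle-s|M^*Z|\}=0.$$

(b) We may assume that $c_j\le2qn+1$. Indeed, $K_j^\circ$ is the orthogonal sum of a subspace and a pointed cone. Shrink a compact base of the pointed cone homothetically to one of its points, remove the remaining ray, and then reduce the subspace one dimension at a time. The statistical dimension decreases with jumps of at most one. So a larger $c_j$ can be brought into $[2qn,2qn+1]$ by enlarging $K_j$. This preserves the hypothesis and strengthens the conclusion.

Build $M'$ from Gaussian matrices $A_s'$ with $n+\ell$ columns. Let $\mathcal T$ be the set of unit vectors $X'$ with $\operatorname{dist}[M'X',\mathbf K]^2\le\omega$. We have
$$-\Psi(M',G,0,I,\omega I)=\max_{X'}\Big\{\langle X',G\rangle-\tfrac12|X'|^2-\tfrac1{2\omega}\operatorname{dist}[M'X',\mathbf K]^2\Big\}.$$
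As before, $\operatorname{wid}(\mathcal T)^2\le-4\mathbb E_G\Psi$. By Lemma 4.1(b) and Proposition 3.3, this is w.h.p. at most $\ell/(25qr)$ for a small fixed $\omega$.

Let $\Gamma$ be an independent Gaussian $\ell\times(n+\ell)$ matrix. Lemma 4.2, with $L_i$ selecting the $i$th column, shows that w.h.p. $\Gamma X'\ne0$ for all $X'\in\mathcal T$. Let the columns of $O=O(\Gamma)$ form an orthonormal basis of $\ker\Gamma$. The matrices $A_s'O$ are independent Gaussian $N\times n$ matrices, so we may take them as the $A_s$. For a unit vector $X$ we have $\Gamma OX=0$, whence $OX\notin\mathcal T$. Since $MX=(1+\ell/n)^{1/2}M'(OX)$, it follows that $\operatorname{dist}[MX,\mathbf K]^2\ge\omega$. □

**Example 4.5.** Condition (i) of Definition 3.1 cannot be omitted. Consider $Mx=n^{-1/2}(Ax,Ax)$, with $N$ even and $N\le n/2$. If $K_1=K_2=\mathbb R^N_+$, then almost surely $Mx+Y\in\mathbf K$ is solvable for all $Y$. If $K_1=K_2$ is a subspace of codimension $N/2$, this is never the case. The numbers $c_j$ are the same in both situations, and they satisfy the inequalities in (a).

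## 5. REACHABLE SETS OF RANDOM CONVEX PROCESSES

We can now prove the main result.

**Theorem 5.1.** *Fix an integer $k\ge1$ and $\varepsilon\in(0,1)$. Let $K\subseteq\mathbb R^N$ be any closed convex cone, let $A,B$ be independent Gaussian matrices, and define $F$ and $m$ by (1.1) and (1.4). The following statements hold w.h.p.*

(a) $\big|\operatorname{sd}(\operatorname{cl}F^k(0))-\min\{n,km_+\}\big|\le\varepsilon n$.

(b) *If $km\ge(1+\varepsilon)n$, then any two states $x_0,x_k$ are joined by a trajectory of (1.2) with*
$$|(x_1,\dots,x_{k-1})|\le L\,|(x_0,x_k)|,$$
*where $L$ depends only on $k$ and $\varepsilon$.*

(c) *If $km\le(1-\varepsilon)n$, then $F^k(0)$ is contained in a closed half-space.*

**Proof.** We begin with (b), whose hypothesis forces $k\ge2$. Use the pattern of Example 3.2, with all $K_j=K$. Its adjacency graph is a path that starts and ends with a row. Hence $\#\mathcal N(S)\ge\#S$ for every proper subset $S$ of the rows, while the set of all $k$ rows has $k-1$ neighbors.

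The hypothesis means that $kc\le(k-1-\varepsilon)n$. So Theorem 4.4(a) applies, with $\varepsilon/k$ in place of $\varepsilon$. Take
$$Y=n^{-1/2}(Ax_0,0,\dots,0,Bx_k).$$
The inclusion $MX+Y\in\mathbf K$ says precisely that $x_0,\dots,x_k$ is a trajectory. By (2.1), $\operatorname{dist}[Y,\mathbf K]\le3|(x_0,x_k)|$. This proves (b) with $L=3/b$.

For (a), put $R=\operatorname{cl}F^k(0)$ and $d=\min\{n,km_+\}$. We test $R$ with an independent Gaussian $l\times n$ matrix $\Gamma$, where $l\le n$. Consider the unknowns $x_1,\dots,x_k$, with $x_0=0$, and the $k+1$ constraints
$$Ax_{j-1}+Bx_j\in K\quad(1\le j\le k),\qquad\Gamma x_k\in\{0\}.\tag{5.1}$$
Adding unconstrained coordinates puts all the cones in one space. Then (5.1) is given by a pattern whose graph is again a path, with $c_1=\dots=c_k=c$ and $c_{k+1}=l$.

*Upper bound.* We may assume that $d+\varepsilon n/2<n$, so that $d=km_+$. Take $l=\lceil d+\varepsilon n/2\rceil$. Any set of columns is a union of intervals with disjoint neighborhoods. For an interval $S$ of length $t$, the quantity $\sum_{j\in\mathcal N(S)}c_j-tn$ equals
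$$n-(t+1)m\ge n-d\quad\text{if }k\notin S,\qquad\quad l-tm\ge l-d\quad\text{if }k\in S.$$
Both are at least $\varepsilon n/2$, so Theorem 4.4(b) applies with $\varepsilon/(2k)$.

Thus w.h.p. every trajectory from the origin satisfies $|\Gamma x_k|\ge b\sqrt n\,|x_k|$, and so $R\cap\ker\Gamma=\{0\}$. On the event $\operatorname{sd}(R)\ge l+6\sqrt n$, this equality fails with conditional probability at least $1/2$, by Lemma 2.2. Therefore w.h.p.
$$\operatorname{sd}(R)<l+6\sqrt n\le d+\varepsilon n.$$

*Lower bound.* We may assume that $d>\varepsilon n$. Take $l=\lfloor d-\varepsilon n/2\rfloor$. Then $kc+l\le kn-\varepsilon n/2$, and both $c$ and $l$ are at most $n-\varepsilon n/(2k)$. So Theorem 4.4(a) applies with $\varepsilon/(2k)$.

Choosing $Y$ supported on the last constraint, we find that w.h.p. $\Gamma(R)=\mathbb R^l$. Consequently $R^\circ\cap\operatorname{range}\Gamma^T=\{0\}$. Lemma 2.2, applied to $R^\circ$, now gives w.h.p.
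$$\operatorname{sd}(R)=n-\operatorname{sd}(R^\circ)>l-6\sqrt n\ge d-\varepsilon n.$$

Finally, under the hypothesis of (c), part (a) with $\varepsilon/2$ shows that $R\ne\mathbb R^n$. A proper closed convex cone lies in a closed half-space. □

Part (b) is a uniform boundedness statement across dimensions. The map that sends $(x_0,x_k)$ to the set of admissible $(x_1,\dots,x_{k-1})$ is a strict closed convex process of norm at most $L$.

**Corollary 5.2.** *For each $n$, let $F_n:\mathbb R^n\rightrightarrows\mathbb R^n$ be as in Theorem 5.1, and suppose that $m_n/n\to\mu\in(0,1)$. If $1/\mu$ is not an integer, then almost surely*
$$\min\{k\mid F_n^k(0)=\mathbb R^n\}=\lceil1/\mu\rceil\qquad\text{for all large }n.$$

**Proof.** Apply (b) with $k=\lceil1/\mu\rceil$, apply (c) with $k-1$, and use the Borel–Cantelli lemma. □

## 6. AN APPLICATION TO THE DISTANCE TO UNCONTROLLABILITY

In this section, controllability refers to (1.3). Let $\delta(F,G)$ be the Hausdorff distance between the intersections of $\operatorname{gr}F$ and $\operatorname{gr}G$ with the unit ball. The coefficient introduced in [13] is
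$$\rho(F)=\inf\{\delta(F,G)\mid G\text{ is an uncontrollable closed convex process}\}.$$

### 6.1. A Nearest Uncontrollable Process

**Definition 6.1.** A *mode* is a cone $V\subseteq\mathbb R^n\times\mathbb R^n$ generated by a nonzero vector $\xi=(\alpha y,\beta y)$ in one of two ways:

- $V=\mathbb R_+\xi$, with $\alpha,\beta\in\mathbb R$ and $y\in\mathbb R^n$;
- $V=\operatorname{span}\{\operatorname{Re}\xi,\operatorname{Im}\xi\}$, with $\alpha,\beta\in\mathbb C$ and $y\in\mathbb C^n$.

**Lemma 6.2** (cf. [4]). *A closed convex process $F$ is uncontrollable if and only if $(\operatorname{gr}F)^\circ$ contains a mode.*

**Proof.** A mode in the polar cone forces $\alpha y^Tx+\beta y^T\dot x\le0$, respectively $=0$, along every trajectory. The trajectories from the origin then stay in a half-space, respectively in a proper subspace.

Conversely, if $F$ is not strict, its domain lies in a half-space. This gives a mode $\mathbb R_+(y,0)$.

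Suppose that $F$ is strict and uncontrollable, and let $F^*(y)=\{x\mid(x,-y)\in(\operatorname{gr}F)^\circ\}$. The theorem of Aubin, Frankowska and Olech [4] states that $F^*$ has a real eigenvector, or maps a nonzero subspace of its domain into itself. An eigenvector gives a mode of the first kind. On an invariant subspace $F^*$ is linear, because $F^*(0)=\{0\}$, and a complex eigenvector gives a mode of the second kind. □

Put $P=(\operatorname{gr}F)^\circ$. For a mode $V$, define
$$e(V)=\max_{v\in V,\,|v|\le1}\operatorname{dist}[v,P]=\max\{\langle v,\eta\rangle\mid v\in V,\ \eta\in\operatorname{gr}F,\ |v|,|\eta|\le1\}.$$

**Theorem 6.3.** *For every closed convex process $F:\mathbb R^n\rightrightarrows\mathbb R^n$,*
$$\rho(F)=\min_{V\text{ mode}}e(V)\le1/\|F\|.$$
*If $\rho(F)=1$, every uncontrollable process is nearest to $F$. Otherwise, let $V$ be a minimizing mode. A nearest uncontrollable process has the graph $T(\operatorname{gr}F)$, where*

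(a) *$T$ is the orthogonal projection onto $V^\perp$, if $V$ is a subspace;*

(b) *$T$ is the plane rotation taking $\Pi_Pv/|\Pi_Pv|$ to $v$, if $V=\mathbb R_+v$ with $|v|=1$.*

**Proof.** The value $e(V)$ is lower semicontinuous as a function of the unit generator $\xi$, so the minimum is attained. If $G$ is uncontrollable, then $(\operatorname{gr}G)^\circ$ contains a mode $V$. The second expression for $e(V)$ gives $e(V)\le\delta(F,G)$. Hence $\rho(F)\ge\min e$. Since $\delta\le1$, this settles the case $\min e=1$.

Let $V$ be minimizing, with $e=e(V)<1$. In case (a), $|\Pi_V\eta|\le e|\eta|$ on $\operatorname{gr}F$. In case (b), $T$ rotates the span of $v$ and $\Pi_Pv$ through the angle $\arcsin e$ and fixes its orthogonal complement. In both cases, each nonzero $\eta\in\operatorname{gr}F$ makes an angle of at most $\arcsin e$ with $T\eta$, and $|T\eta|\ge\sqrt{1-e^2}\,|\eta|$.

It follows that $T(\operatorname{gr}F)$ is closed and defines a process $G$ with $\delta(F,G)\le e$. Its polar contains $V$, so $G$ is uncontrollable.

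For the last inequality, norm duality [7] gives $\|F\|=\sup\{|\xi_1|\mid(\xi_1,\xi_2)\in P,\ |\xi_2|\le1\}$. For such a pair with $\xi_1\ne0$, the mode $\mathbb R_+(\xi_1,0)$ has $e\le1/|\xi_1|$. □

### 6.2. The Gaussian Case

**Lemma 6.4.** *Let $K\ne\mathbb R^N$ and $c\le n$, and put $s=\min\{|B^Tz|\mid z\in K^\circ,\ |z|=1\}$. For fixed $\tau>0$, the probability that $s>\sqrt n-\sqrt c+\tau\sqrt n$ tends to zero as $n\to\infty$, uniformly in $N$ and $K$.*

**Proof.** Passing to a subcone increases $s$, and a polyhedral subcone can be chosen with statistical dimension arbitrarily close to $c$. So we may assume that $K^\circ$ is polyhedral.

For a face $\Phi$, let $\pi(\Phi)$ be the product of the Gaussian measures of $\Phi$ and of its normal cone, each taken in its own span. Put $\pi_d=\sum_{\dim\Phi=d}\pi(\Phi)$. The law of $|\Pi_{K^\circ}g|^2$ is the mixture $\sum_d\pi_d\chi_d^2$ (cf. [3]). Hence $(\pi_d)$ has mean $c$ and, by the Poincaré inequality, variance at most $4c$.

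Suppose that $s>0$ is attained at $z$, in the relative interior of a face $\Phi$. Let $S$ be the span of $\Phi$ and $d$ its dimension. Split $B$ into its components $B_1$ along $S$ and $B_2$ along $S^\perp$. A local minimum of a Rayleigh quotient on a subspace is global. So $d\le n$, and $z$ is a singular vector for the least singular value $s_d$ of $B_1^T$. The optimality condition says that $-B_2B_1^Tz$ belongs to the normal cone of $\Phi$.

For a given face, that singular vector is almost surely unique up to sign. Its direction is uniform and independent of $s_d$. Given $B_1$, the vector $B_2B_1^Tz$ is a multiple of a Gaussian vector in $S^\perp$. Summing over the faces and the two signs, we get
$$\mathbb P(s>t)\le2\sum_{d=1}^n\pi_d\,\mathbb P(s_d>t)\qquad(t>0).$$
Take $t=\sqrt n-\sqrt c+\tau\sqrt n$. The indices $d<c-n^{2/3}$ have total mass $O(n^{-1/3})$. For the others, $\mathbb P(s_d>t)\to0$ uniformly, by the Marchenko–Pastur law and the monotonicity of $s_d$ in $d$. □

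**Theorem 6.5.** *Fix $\varepsilon\in(0,1)$, and let $F$ be as in Theorem 5.1.*

(a) *If $m\le-\varepsilon n$, then w.h.p. $F$ is uncontrollable.*

(b) *If $m\ge\varepsilon n$ and $K\ne\mathbb R^N$, then*
$$\frac m{1000\,n}\le\rho(F)\le\frac1{\|F\|}\le\frac{2m}n$$
*with probability tending to one as $n\to\infty$, uniformly in $N$ and $K$. The first inequality holds w.h.p.*

**Proof.** (a) Theorem 4.4(b), applied to the single block $B$, gives $F(0)=\{0\}$ w.h.p. If $F$ is strict, it is then a single-valued linear map. So $F$ is uncontrollable whether it is strict or not.

(b) Put $\mu=m/n$, and let $(\alpha,\beta)\in\mathbb C^2$ be a unit vector. After multiplication by a phase, its real and imaginary parts are orthogonal. Then
$$\alpha A+\beta B=\cos\phi\,A_1+i\sin\phi\,A_2$$
with independent Gaussian $A_1,A_2$. The map $z_1+iz_2\mapsto n^{-1/2}(\alpha A+\beta B)^T(z_1+iz_2)$ is the map $M^*$ of the pattern
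$$E_1=\cos\phi\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad E_2=\sin\phi\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

We apply Lemma 4.3 with $\ell=\lfloor m/2\rfloor$ and $\lambda=\mu^2/5000$. The number $\gamma=c/(n-\ell)$ satisfies $1-\gamma\ge\mu/2$. The weights are doubly stochastic, so (3.2) has a constant solution, given by $u(1+v)=\gamma$ and $v(\lambda+u)=1$. Here $uv\le\gamma$ and $\lambda v\ge1-\gamma$. For large $n$, therefore,
$$2u\le4\lambda/\mu\le\ell/(400n),$$
as required. The lemma gives w.h.p.
$$|(\alpha A+\beta B)^T\zeta|\ge(\mu/100)\sqrt n\,|\zeta|\qquad\forall\zeta\in K^\circ+iK^\circ.$$
Apply this on an $(\varepsilon/1000)$-net of the unit sphere of $\mathbb C^2$. By (2.1), the inequality with $\mu/200$ then holds w.h.p. for all unit vectors $(\alpha,\beta)$ at once.

The cone $P$ is the closure of $\{(A^Tz,B^Tz)\mid z\in K^\circ\}$. Using (2.1) again, we obtain for all unit $(\alpha,\beta)$
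$$|\alpha\eta_1+\beta\eta_2|\ge(\mu/850)|\eta|\qquad\forall\eta=(\eta_1,\eta_2)\in P+iP.\tag{6.1}$$
Let $V$ be a mode with unit generator $\xi$. Projecting $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ onto $P$ gives $\eta\in P+iP$ with $|\eta-\xi|\le e(V)$. Choose $(\alpha,\beta)$ with $\alpha\xi_1+\beta\xi_2=0$. Then (6.1) yields $e(V)\ge(\mu/850)(1-e(V))$, so $e(V)\ge\mu/1000$. Theorem 6.3 now gives the first two inequalities.

For the third, let $z$ be a minimizer in Lemma 6.4, chosen as a function of $B$ alone. Since $\sqrt n-\sqrt c\le\mu\sqrt n$, with probability tending to one we have $|B^Tz|\le\frac32\mu\sqrt n$ and $|A^Tz|\ge\frac34\sqrt n$. Norm duality gives $\|F\|\ge1/(2\mu)$. □

## APPENDIX

We close with comments on earlier work and on the scope of the results.

1. Deterministic tests for controllability of convex processes go back to Aubin, Frankowska and Olech [4]. For discrete time and nonstrict processes, see Eising and Camlibel [9]. Controllability of random linear systems is studied, for example, in [15]. The distance to uncontrollability was determined for matrix pairs by R. Eising [10] and studied for convex processes in [12]. Theorem 6.3 is the counterpart for the metric of [13]. Its rotation argument is familiar from the Grassmann condition number of conic feasibility problems [1].

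2. For one Gaussian block, Theorem 4.4 is the known transition for random conic systems; see Gordon [11] and Amelunxen et al. [3]. These results also cover systems, such as Example 3.2 with $k=2$, that can be written as a single block. We know of no earlier determination of the thresholds for general $k$ and arbitrary cones.

3. The device (3.6) is a matrix form of the adaptive interpolation of Barbier and Macris [5]. When the cones are subspaces, (3.2) is the resolvent equation of a block Gaussian matrix [16]. The link between such equations and the zero pattern of the weights is studied in [14]. Daniels et al. [8] showed that shared convolutional weights can leave the state evolution of message passing algorithms unchanged. This is the closest precedent for Proposition 3.3 known to us. Gaussian min–max comparisons for matrix variables have appeared recently [19, 20]; they are not used here. The sum over faces in Lemma 6.4 follows an idea used for random conic programs in [2].

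4. The probabilistic results assume Gaussian matrices and fixed $k,\varepsilon$. They do not describe the windows $km=n+o(n)$ and $m=o(n)$. The constants in Theorem 6.5 are not sharp, and the minimal control time of (1.3) is not determined here.
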